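\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Block-length dependent thresholds for jointly designed\\ matrices and convex block penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic \cite{StoLow,StoUp} determined the exact weak threshold of $\ell_2/\ell_1$-optimization with Gaussian matrices for every block-length $d$. If a fraction $\beta$ of the blocks is nonzero, the required ratio of equations to unknowns tends to $2\beta-\beta^2$ as $d$ grows, whereas nonconvex methods approach $\beta$. We ask how far the threshold can be lowered by designing the matrix together with the convex penalty applied to each block. Our signals have a uniformly random support and standard Gaussian nonzero blocks, and our penalties are finite convex functions with a unique minimum at zero. For Gaussian matrices with blockwise preconditioning we show that the best threshold is exactly $\beta+(\alpha_1(\beta)-\beta)/d$, where $\alpha_1$ is the weak threshold of $\ell_1$-optimization. Weighted $\ell_2/\ell_1$ programs reach every larger ratio. For arbitrary matrices we show that all penalties fail below $\beta+\beta(1-\beta)/d$, so for fixed $\beta$ the optimal excess over $\beta$ is of order $1/d$. If the penalties must be norms within a fixed factor $\kappa$ of the Euclidean norm, the optimal threshold over all matrices tends to $\beta+\beta(1-\beta)/\kappa^2$ as $d\to\infty$.

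\vspace*{0.2in}\noindent{\bf Index Terms: Linear systems of equations; block-sparse signals; convex penalties; compressed sensing.}

\section{Introduction}

A basic problem of compressed sensing is to find a sparse solution of
\begin{equation}
A\x=\y, \label{eq:system}
\end{equation}
where $A$ is an $M\times N$ matrix with $M<N$. We consider exactly sparse vectors and noiseless equations. We work mostly in the linear regime, in which $M=\alpha N$, a fraction $\beta\in(0,1)$ of the entries of $\x$ is nonzero, and $N\to\infty$ with $\alpha,\beta$ fixed. In this regime we ignore rounding.

By \cite{CRT,Donoho}, minimizing $\|\x\|_1$ subject to (\ref{eq:system}) finds the sparse solution for suitable random $A$. For Gaussian $A$ and a fixed $\x$ there is a sharp transition at a ratio $\alpha_1(\beta)>\beta$. The same transition occurs for a large class of matrices with independent entries \cite{OT}. For random supports and signs, it also occurs for deterministic matrices whose row-space projection is well spread \cite{Chen}. The gap between $\alpha_1(\beta)$ and $\beta$ is not information-theoretic: for signals with a known prior it can be closed by spatially coupled matrices and message passing \cite{DJaM}. This paper studies how much of the corresponding gap for block-sparse vectors is forced on a convex program.

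\section{Block-sparse signals and block-separable convex programs}
\label{sec:block}

Let $N=nd$ and split $\x$ into blocks $\X_1,\dots,\X_n\in\R^d$, of which $k=\beta n$ are nonzero. We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball in $\R^d$, and $\g$ for a standard Gaussian vector in $\R^d$. A \emph{penalty} is a convex function $f:\R^d\to\R$ whose only minimizer is $0$. A \emph{design} consists of a matrix $A$ and penalties $f_1,\dots,f_n$. It \emph{recovers} $\x$ if $\x$ is the unique solution of
\begin{equation}
\min_{\z}\ \sum_{i=1}^n f_i(\Z_i)\qquad\mbox{subject to}\qquad A\z=A\x. \label{eq:prog}
\end{equation}
The choice $f_i=\|\cdot\|$ is the $\ell_2/\ell_1$-optimization analyzed in \cite{SPH}. For Gaussian $A$, Stojnic bounded its weak threshold from one side in \cite{StoLow} and proved the matching bound in \cite{StoUp}. With $\chi_s$ denoting a chi variable with $s$ degrees of freedom, his threshold can be written as
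\begin{equation}
\alpha_d(\beta)=\beta+\frac{\rho_d}{d},\qquad
\rho_s=\min_{\tau\ge0}\left\{\beta\tau^2+(1-\beta)E(\chi_s-\tau)_+^2\right\}. \label{eq:rho}
\end{equation}
The minimizer $\tau_s$ is positive, and $\rho_s$ increases strictly with $s$. Since $\mathrm{Var}\,\chi_s\le1$, Jensen's inequality and the choice $\tau=(1-\beta)E\chi_s$ give
\begin{equation}
\beta(1-\beta)(s-1)\le\rho_s\le\beta(1-\beta)s+1. \label{eq:rhobounds}
\end{equation}
Thus $\alpha_d(\beta)\to2\beta-\beta^2$. Besides the $d$ equations that each nonzero block must cost, $\ell_2/\ell_1$-optimization spends about $(1-\beta)d$ more on it.

Throughout, the \emph{random signal} has a uniformly random support $S\subset\{1,\dots,n\}$ of size $k$ and independent standard Gaussian blocks on $S$. It is independent of the design. An event has \emph{overwhelming probability} if its complement has probability exponentially small in $n$, with $d$ fixed.

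This model matches the weak threshold of \cite{StoUp}, where the locations and directions of the nonzero blocks are arbitrary but fixed. A random design that works for every fixed signal works for the random signal, so our lower bounds apply to it. In the other direction, all our constructions use norms, and then recovery depends only on the locations and directions. Indeed, $f(t\X+\W)-f(t\X)$ is nonincreasing in $t>0$ for a norm $f$. So if the blocks of $\x$ are multiplied by factors in $(0,T]$, the increment of the objective along $\w$ is at least $T$ times the original increment along $\w/T$. A random permutation of the blocks and independent random rotations within them, absorbed into the design, then turn a guarantee for the random signal into the same guarantee for every fixed signal with $k$ nonzero blocks.

For a class $\mathcal F$ of penalties on $\R^d$, let $\alpha^*(\mathcal F)$ be the infimum of the $\alpha$ for which some sequence of designs, with arbitrary $\alpha N\times N$ matrices and penalties in $\mathcal F$, recovers the random signal with probability tending to one. We prove the following for fixed $\beta$.
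\begin{enumerate}
\item Over all penalties and all blockwise preconditioned Gaussian matrices, the best threshold is exactly $\beta+\rho_1/d$ (Theorem \ref{thm:gauss}). That is, $\rho_d$ in (\ref{eq:rho}) can be replaced by $\rho_1=\alpha_1(\beta)-\beta$ and by nothing smaller. This is a strict improvement for every $d\ge2$.
\item With any matrix and any penalties, recovery fails with overwhelming probability if $\alpha<\beta+\beta(1-\beta)/d$ (Theorem \ref{thm:general}).
\item For three restricted classes of norms, the lower bound and the construction agree to leading order as the blocks get long (Theorem \ref{thm:long}). For norms within a fixed factor $\kappa$ of the Euclidean norm, $\alpha^*\to\beta+\beta(1-\beta)/\kappa^2$.
\item Exactly $kd$ equations can suffice when $d\ge n$, and cannot when $d=o(n)$ (Theorem \ref{thm:zero}).
\end{enumerate}

We briefly compare these statements with earlier work. Donoho, Johnstone and Montanari \cite{DJoM} showed that message passing with James--Stein shrinkage approaches the ratio $\beta$ for long blocks. Dey and Donoho \cite{DD} developed this for jointly sparse vectors and describe $2\beta-\beta^2$ as a fundamental limit of the convex approach, meaning $\ell_2/\ell_1$ with Gaussian measurements. Other inner norms and weights are studied in \cite{BF,JKNP,EV,DHA}. The choice of the best convex regularizer is studied in \cite{TGV}, and barriers for convex penalties under Gaussian designs in \cite{CM}. Coherence-based matrix design for block sparsity appears in \cite{RZE}. The familiar lower bounds that hold for all matrices, such as \cite{FPRU}, concern uniform recovery. We know of no earlier work on the weak threshold optimized over the matrix and the block penalty together.

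Our construction builds on an idea of Mishali and Eldar \cite{ME}: one random linear functional of each block is enough to find the support. The count $kd+\rho_1n$ is what a two-stage method would need if it ran $\ell_1$-optimization on that functional and then solved a linear system. We show that a single program of the form (\ref{eq:prog}), with a norm independent of $n$, achieves this count. The larger part of the paper is devoted to the converses.

Section \ref{sec:key} collects the tools. Section \ref{sec:gauss} treats Gaussian matrices, Section \ref{sec:general} arbitrary matrices, and Section \ref{sec:long} long blocks. Section \ref{sec:disc} discusses what remains open.

\section{Key theorems}
\label{sec:key}

We use three facts. The first lists two necessary conditions for recovery. Given a subspace $V\subset(\R^d)^n$, call a set $T$ of blocks \emph{free} if the restriction map $V\to(\R^d)^T$ is onto. Recall that a finite convex function is differentiable almost everywhere.

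\begin{theorem}[Necessary conditions]\label{thm:cert}
Fix a design and let $V$ be the row space of $A$. Almost surely, if the random signal is recovered, then $S$ is free and there is $v=(v_1,\dots,v_n)\in V$ with
\begin{equation}
v_i=\nabla f_i(\X_i)\quad(i\in S),\qquad v_j\in\partial f_j(0)\quad(j\notin S). \label{eq:cert}
\end{equation}
\end{theorem}
\begin{proof}
Condition (\ref{eq:cert}) is the optimality condition for minimizing a finite convex function on an affine space. If $S$ is not free, some nonzero $\w\in\ker A$ is supported on $S$. Every line parallel to $\w$ contains at most one recovered vector, so the recovered vectors form a null set in $(\R^d)^S$.
\end{proof}

The second is the general phase transition for Gaussian matrices. For a convex $F:\R^N\to\R$ and a point $\z$, let $\mathcal C$ be the cone of all $\w$ such that $F(\z+t\w)\le F(\z)$ for some $t>0$. Put $\delta(F,\z)=E\dist^2(\h,\mathcal C^\circ)$, where $\h$ is standard Gaussian in $\R^N$ and $\mathcal C^\circ$ is the polar cone. If $\z$ does not minimize $F$, then by \cite[Corollary 23.7.1]{Rock}
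\begin{equation}
\delta(F,\z)=E\inf_{\tau\ge0}\dist^2(\h,\tau\,\partial F(\z)). \label{eq:delta}
\end{equation}

\begin{theorem}[{\cite[Theorem II]{ALMT}}]\label{thm:almt}
Let $G$ be an $M\times N$ matrix with independent standard normal entries, and let $t>0$. The probability that $\z$ is the unique minimizer of $F$ on $\z+\ker G$ is at least $1-4e^{-t^2/(8N)}$ if $M\ge\delta(F,\z)+t$. It is at most $4e^{-t^2/(8N)}$ if $M\le\delta(F,\z)-t$.
\end{theorem}

For an arbitrary matrix the only randomness is in the signal. There we use Talagrand's inequality on the cube.

\begin{theorem}[\cite{Tal}]\label{thm:tal}
Let $\sigma$ be uniform on $\{-1,1\}^k$ and let $\mathcal A\subset\{-1,1\}^k$ be nonempty. Then $E\exp(\dist^2(\sigma,\conv\mathcal A)/8)\le1/P(\mathcal A)$. In particular, $E\dist^2(\sigma,\conv\mathcal A)\le8\ln(1/P(\mathcal A))$.
\end{theorem}

\section{Determining the best $\alpha$ -- Gaussian $A$}
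\label{sec:gauss}

A \emph{preconditioned Gaussian matrix} is a matrix
\begin{equation}
A=G\,\diag(L_1^{-1},\dots,L_n^{-1}), \label{eq:precond}
\end{equation}
where $G$ is as in Theorem \ref{thm:almt} and the $L_i$ are invertible $d\times d$ matrices. In this section the $L_i$ and the penalties are chosen independently of $G$, so we may regard them as deterministic. In the variables $\Z_i=L_i^{-1}\X_i$, program (\ref{eq:prog}) has matrix $G$ and objective $F(\z)=\sum_i\phi_i(\Z_i)$, where $\phi_i(\Z)=f_i(L_i\Z)$.

\subsection{A construction}

Let all $f_i$ equal one norm $p$, with dual ball $K=\partial p(0)$, and let all $L_i$ equal one positive diagonal matrix $L$. Define
\begin{equation}
R(p,L)=\beta\,E\|L\nabla p(\g)\|^2+(1-\beta)\,E\dist^2(\g,LK). \label{eq:R}
\end{equation}

\begin{lemma}\label{lem:R}
If $\alpha>\beta+R(p,L)/d$, this design recovers the random signal with overwhelming probability.
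\end{lemma}
\begin{proof}
Taking $\tau=1$ in (\ref{eq:delta}) gives
\[
\delta(F,\z)\le kd+\sum_{i\in S}\|L\nabla p(\X_i)\|^2+(n-k)E\dist^2(\g,LK).
\]
The terms of the sum are independent and bounded. Apply Hoeffding's inequality, and then Theorem \ref{thm:almt} with $t$ proportional to $n$.
\end{proof}

We make $R(p,L)$ small with a norm whose gradient usually lies close to a subspace of low dimension. Stretching $K$ in the remaining directions then removes them from the second term of (\ref{eq:R}) at little cost in the first. Let $\Pi$ be the projection onto the first $s$ coordinates of $\R^d$, where $1\le s\le d$, and let $\Pi^\perp=I-\Pi$.

\begin{lemma}\label{lem:stretch}
Let $\kappa\ge1$ and let $p$ be a norm with $\max\{\|\Pi\X\|,\|\Pi^\perp\X\|/\kappa\}\le p(\X)\le\|\X\|$ for all $\X$. For $0<\epsilon<1$ put $L=\frac{\tau_s}{1-\epsilon}\Pi+\frac{\kappa d}{\epsilon^2}\Pi^\perp$. Then
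\begin{equation}
R(p,L)\le\frac{\rho_s}{(1-\epsilon)^2}+\epsilon^2+\frac{d^2}{\epsilon^4}E\|\kappa\Pi^\perp\nabla p(\g)\|^2. \label{eq:stretch}
\end{equation}
\end{lemma}
\begin{proof}
By duality, $K$ contains $\Pi\B$ and $\kappa^{-1}\Pi^\perp\B$, and $K\subset\B$. Combining the first two sets with weights $1-\epsilon$ and $\epsilon$ shows that $LK\supset\tau_s\Pi\B+(d/\epsilon)\Pi^\perp\B$. Hence
\[
E\dist^2(\g,LK)\le E(\chi_s-\tau_s)_+^2+E(\chi_d-d/\epsilon)_+^2\le E(\chi_s-\tau_s)_+^2+\epsilon^2,
\]
where we used $(\chi-b)_+\le\chi^2/(4b)$ and $E\chi_d^4\le3d^2$. Since $\nabla p\in K\subset\B$, we also have
\[
\|L\nabla p\|^2\le\frac{\tau_s^2}{(1-\epsilon)^2}+\frac{d^2}{\epsilon^4}\|\kappa\Pi^\perp\nabla p\|^2.
\]
Substitute both bounds into (\ref{eq:R}).
\end{proof}

The lemma applies to the weighted Euclidean norm
\begin{equation}
p_{s,\kappa}(\X)=\sqrt{\|\Pi\X\|^2+\kappa^{-2}\|\Pi^\perp\X\|^2}. \label{eq:psk}
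\end{equation}
For this norm $\|\kappa\Pi^\perp\nabla p_{s,\kappa}(\g)\|=\|\Pi^\perp\g\|/(\kappa\,p_{s,\kappa}(\g))$. This quantity is at most $1$ and tends to $0$ almost surely as $\kappa\to\infty$. Letting first $\kappa\to\infty$ and then $\epsilon\to0$ in (\ref{eq:stretch}), we obtain
\begin{equation}
\inf_{\kappa,L}R(p_{s,\kappa},L)\le\rho_s\qquad(1\le s\le d). \label{eq:achieve}
\end{equation}

\subsection{The matching bound}

We now show that no choice of $f_i$ and $L_i$ does better than (\ref{eq:achieve}) with $s=1$. Draw independent $\Z_i=L_i^{-1}\g_i$ for all $i\le n$, with $\g_i$ standard Gaussian, and let the signal $\z$ use those with $i\in S$. Each $\Z_i$ has a symmetric law. Put
\[
b_i(\Z)=\frac{\langle\nabla\phi_i(\Z),\Z\rangle}{\|\Z\|}.
\]
This is positive because $0$ is the only minimizer of $\phi_i$. For the same reason $\z$ almost surely does not minimize $F$, so (\ref{eq:delta}) applies. Let $\h_i$ be the blocks of $\h$, and set $\gamma_i=\langle\h_i,\Z_i\rangle/\|\Z_i\|$ and $\Z_i'=\sign(\gamma_i)\Z_i$. Then $\gamma_i$ is standard normal, while $\Z_i'$ has the law of $\Z_i$ and is independent of $|\gamma_i|$.

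We bound the distance in (\ref{eq:delta}) separately off and on the support. If $j\notin S$ and $v\in\partial\phi_j(0)$, monotonicity of the subdifferential gives $\langle v,\Z_j'\rangle/\|\Z_j'\|\le b_j(\Z_j')$. Projecting onto the direction of $\Z_j'$, we get
\begin{equation}
\|\h_j-\tau v\|\ge(|\gamma_j|-\tau b_j(\Z_j'))_+. \label{eq:off}
\end{equation}
On the support, let $u=(\nabla\phi_i(\Z_i))_{i\in S}$ and $\gamma_0=\langle\h_S,u\rangle/\|u\|$. For $0<\epsilon<1$,
\begin{equation}
\|\h_S-\tau u\|^2\ge\|\h_S\|^2-\frac{\gamma_0^2}{\epsilon}+(1-\epsilon)\tau^2\|u\|^2,\qquad \|u\|^2\ge\sum_{i\in S}b_i(\Z_i)^2. \label{eq:on}
\end{equation}
For a truncation level $T$ define
\[
U_1(\tau)=\frac1n\sum_{i\in S}\min\{\tau^2b_i(\Z_i)^2,T\},\qquad
U_2(\tau)=\frac1n\sum_{j\notin S}\min\{(|\gamma_j|-\tau b_j(\Z_j'))_+^2,T\}.
\]
Combining (\ref{eq:delta}), (\ref{eq:off}) and (\ref{eq:on}) gives
\begin{equation}
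\delta(F,\z)\ge kd-\frac1\epsilon+(1-\epsilon)\,n\,E_{\h}\inf_{\tau\ge0}\big(U_1(\tau)+U_2(\tau)\big). \label{eq:deltalow}
\end{equation}

To estimate the infimum, suppose first that the indices enter $S$ independently with probability $\beta$. For all $t\ge0$ and a standard normal $\gamma$,
\[
\beta\min\{t^2,T\}+(1-\beta)E\min\{(|\gamma|-t)_+^2,T\}\ge\min\{\beta T,\ \rho_1-E(\gamma^2-T)_+\}.
\]
Fix $T=T(\beta,\epsilon)$ so that the right side is at least $\rho_1-\epsilon$. Averaging over $t=\tau b_i(\Z_i)$ and over $i$ shows that $EU_1(\tau)+EU_2(\tau)\ge\rho_1-\epsilon$ for every $\tau$.

Each of $U_1,U_2$ is an average of $n$ independent terms in $[0,T]$, and is monotone and continuous in $\tau\in[0,\infty]$. Choose $O(T/\epsilon)$ points in $[0,\infty]$, including the endpoints, such that both means change by at most $\epsilon/2$ between consecutive points. Hoeffding's inequality at these points and monotonicity show that $U_1$ and $U_2$ stay within $\epsilon$ of their means for all $\tau$, except with probability $Ce^{-cn}$. The constants $c,C>0$ depend only on $\beta$ and $\epsilon$. Conditioning on $|S|=k$ returns us to the uniform support and multiplies this probability by at most $n+1$.

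Thus $\inf_\tau(U_1+U_2)\ge\rho_1-3\epsilon$ with overwhelming probability. By Markov's inequality, with overwhelming probability over $S$ and the $\Z_i$, this event has probability at least $1-\epsilon$ over $\h$. In that case (\ref{eq:deltalow}) gives
\begin{equation}
\delta(F,\z)\ge kd-1/\epsilon+(1-\epsilon)^2(\rho_1-3\epsilon)n. \label{eq:deltafinal}
\end{equation}
We have arrived at the following theorem.

\begin{theorem}[Best weak threshold for preconditioned Gaussian matrices]\label{thm:gauss}
Fix $d\ge1$ and $\beta\in(0,1)$, and let
\[
\alpha_d^{\rm opt}(\beta)=\beta+\frac{\rho_1}{d}=\beta+\frac{\alpha_1(\beta)-\beta}{d}.
\]
\begin{enumerate}
\item If $\alpha>\alpha_d^{\rm opt}(\beta)$, there are a number $\kappa$ and a diagonal matrix $L$, both independent of $n$, such that (\ref{eq:prog}) with $f_i=p_{1,\kappa}$ and the matrix (\ref{eq:precond}) with $L_i=L$ recovers the random signal with overwhelming probability.
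\item If $\alpha<\alpha_d^{\rm opt}(\beta)$, recovery with the matrix (\ref{eq:precond}) fails with overwhelming probability, uniformly over all penalties $f_i$ and all invertible $L_i$ chosen independently of $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Lemma \ref{lem:R} combined with (\ref{eq:achieve}) for $s=1$. Part 2 is Theorem \ref{thm:almt} combined with (\ref{eq:deltafinal}) for a small enough $\epsilon$.
\end{proof}

For example, $\alpha_1(\beta)=1/2$ at $\beta\approx0.193$, where the long-block limit of $\ell_2/\ell_1$-optimization is about $0.349$. At this sparsity $\alpha_2^{\rm opt}\approx0.346$ and $\alpha_{10}^{\rm opt}\approx0.224$.

\section{Lower-bounding $\alpha$ -- general $A$}
\label{sec:general}

From now on the matrix is arbitrary and the penalties may depend on it. The plan is as follows. We give the vector $v$ in (\ref{eq:cert}) a quadratic energy that is at most $n/r$, where $r\ge1$ depends on the class of penalties. Since the signs of the blocks are random, this energy is essentially at least a sum of $k$ terms. The term of block $i$ is the cost of moving $v_i$ while holding the rest of the support fixed. Holding it fixed leaves about $M-kd$ dimensions of $V$. These are shared among the remaining $n-k+1$ blocks, and block $i$ is a uniformly random one of them. Its cost is therefore at least about $(n-k)/(M-kd)$ on average, which leads to $M-kd\ge rk(1-k/n)$.

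The decomposition is a regularized form of the negative second moment identity \cite{TV}. The sharing of dimensions resembles the leverage score argument for uniform sampling in \cite{Cohen}. The next lemma carries out the plan without any assumption on $V$. Put
\[
\bar k=k(1-k/n).
\]

\begin{lemma}\label{lem:main}
Let $1\le k<n$, $1\le r\le d$ and $0<\epsilon<1/9$. Let $V\subset(\R^d)^n$ be a subspace with
\[
\dim V<kd+(1-9\epsilon)\bar kr.
\]
For each $i$, let $q_i$ be a fixed nonnegative polynomial of degree at most two on $\R^d$, whose quadratic part has the symmetric matrix $Q_i$. Let $(a_i,c_i,\zeta_i)$ be a random triple of vectors in $\R^d$ such that
\begin{equation}
\langle\zeta_i,a_i\rangle\ge1\ \mbox{ almost surely},\qquad E\zeta_i\zeta_i^T\preceq Q_i. \label{eq:test}
\end{equation}
Suppose that the $n$ triples, a uniform $k$-set $S$ and uniform signs $\sigma_i$ are all independent. Let $\mathcal E$ be the event that $S$ is free and some $v\in V$ satisfies
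\begin{equation}
v_i=c_i+\sigma_ia_i\quad(i\in S),\qquad\sum_{j=1}^nq_j(v_j)\le\frac nr. \label{eq:event}
\end{equation}
Then $P(\mathcal E)\le2e^{-\Lambda}$, where $\Lambda=\epsilon^3\bar kr/(32d)$.
\end{lemma}

\begin{proof}
Suppose that $P(\mathcal E)>2e^{-\Lambda}$. Then $\Lambda>\ln2$, and so
\begin{equation}
d\le\epsilon\bar kr. \label{eq:dsmall}
\end{equation}
Relax the bound in (\ref{eq:event}) to $(1+\epsilon/2)^2n/r$ and add $\nu\|\cdot\|^2$ to each $q_j$. As $\nu\downarrow0$, the resulting events increase to an event containing $\mathcal E$, and (\ref{eq:test}) remains true. We may therefore work with the relaxed bound and assume that every $Q_j$ is positive definite. Set
\[
\eta=\frac{\epsilon\bar kr}{n},\qquad \Theta=(1+\epsilon)^2\frac nr.
\]
For a free set $T$, define positive semidefinite matrices $Y_T$ and $H_T$ on $\R^T$ by
\[
\langle z,Y_Tz\rangle=\min\Big\{\sum_{j=1}^n\langle v_j,Q_jv_j\rangle:\ v\in V,\ v_i=z_ia_i\ (i\in T)\Big\},\qquad H_T=Y_T(I+\eta Y_T)^{-1}.
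\]
They depend only on $T$ and $(a_i)_{i\in T}$. We have $H_T\preceq Y_T$ and $H_T\preceq I/\eta$. Diagonalizing $Y_T$ also shows that
\begin{equation}
\langle y,H_Ty\rangle=\min_z\big\{\langle z,Y_Tz\rangle+\|y-z\|^2/\eta\big\}. \label{eq:var}
\end{equation}
Call $T$ \emph{good} if it is free and $\tr H_T\le\Theta$. Subsets of good sets are good. Indeed, subsets of free sets are free, and if $i\in T'\subset T$, then dropping the constraints and the terms indexed by $T\setminus T'$ in (\ref{eq:var}) gives $(H_{T'})_{ii}\le(H_T)_{ii}$.

\medskip\noindent\emph{Step 1: $S$ is good with probability at least $e^{-\Lambda}$.}
With probability at least $e^{-\Lambda}$ over $S$ and the triples, the set $\mathcal A\subset\{-1,1\}^S$ of signs for which the event occurs has $P(\mathcal A)\ge e^{-\Lambda}$. Fix such an outcome. Then $S$ is free, and
\[
z\mapsto\min\Big\{\sum_jq_j(v_j):\ v\in V,\ v_i=c_i+z_ia_i\ (i\in S)\Big\}
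\]
is a nonnegative quadratic polynomial with quadratic part $Y_S$. If $\mu$ is a minimizer of this polynomial, its value at $z$ is at least $\|Y_S^{1/2}(z-\mu)\|^2$. Hence the function $\psi(z)=\|H_S^{1/2}(z-\mu)\|$ is at most $(1+\epsilon/2)\sqrt{n/r}$ on $\mathcal A$, and by convexity on $\conv\mathcal A$. It is $\eta^{-1/2}$-Lipschitz, and $E_\sigma\psi(\sigma)^2\ge\tr H_S$. Theorem \ref{thm:tal} gives
\[
\sqrt{\tr H_S}\le(1+\epsilon/2)\sqrt{n/r}+\sqrt{8\Lambda/\eta}\le\sqrt\Theta,
\]
because $8\Lambda/\eta=\epsilon^2n/(4d)$ and $r\le d$.

\medskip\noindent\emph{Step 2: counting the remaining dimensions.}
For a free set $T$, consider the Euclidean space
\[
\mathcal H_T=\{(v,z)\in V\times\R^T:\ v_i=z_ia_i\ (i\in T)\},\qquad
\|(v,z)\|_T^2=\sum_j\langle v_j,Q_jv_j\rangle+\|z\|^2/\eta.
\]
Its dimension is $\dim V-|T|d+|T|$. Choose an orthonormal basis $(v^m,z^m)$ and put $D_j^{(T)}=\sum_mv_j^m(v_j^m)^T$. The map $(v,z)\mapsto z$ is onto, and the quotient norm has the matrix $Y_T+I/\eta$. Therefore $\sum_mz^m(z^m)^T=(Y_T+I/\eta)^{-1}$, and
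\[
\sum_m\|z^m\|^2/\eta=\tr(I+\eta Y_T)^{-1}=|T|-\eta\tr H_T.
\]
Summing the squared norms of the basis vectors now yields
\begin{equation}
\sum_{j=1}^n\tr\big(Q_jD_j^{(T)}\big)=\dim V-|T|d+\eta\tr H_T. \label{eq:count}
\end{equation}

Suppose that $i\notin T$ and $T\cup\{i\}$ is free. Put $\Delta=\langle\zeta_i,D_i^{(T)}\zeta_i\rangle$. This is the squared norm of the functional $(v,z)\mapsto\langle\zeta_i,v_i\rangle$ on $\mathcal H_T$, and it is positive by freeness. If $(v,z)\in\mathcal H_T$ and $v_i=\lambda a_i$, then (\ref{eq:test}) gives $\lambda^2\le\langle\zeta_i,v_i\rangle^2\le\Delta\|(v,z)\|_T^2$. By (\ref{eq:var}),
\begin{equation}
(H_{T\cup\{i\}})_{ii}\ge\min_\lambda\Big\{\frac{\lambda^2}{\Delta}+\frac{(1-\lambda)^2}{\eta}\Big\}=\frac1{\Delta+\eta}. \label{eq:loo}
\end{equation}

\medskip\noindent\emph{Step 3: a size at which adding a block rarely destroys goodness.}
Let $i_1,\dots,i_n$ be a uniform ordering of the blocks, independent of the triples. Let $S_t=\{i_1,\dots,i_t\}$, let $\mathcal G_t$ be the event that $S_t$ is good, and let $\pi_t=P(\mathcal G_t)$. The events decrease with $t$, and $\pi_k\ge e^{-\Lambda}$ by Step 1. Put $\ell=\lceil\epsilon\bar kr/d\rceil\le k$. The product of the ratios $\pi_t/\pi_{t-1}$ over $k-\ell<t\le k$ is at least $e^{-\Lambda}$. So for some $t$ in this range,
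\begin{equation}
\pi_t/\pi_{t-1}\ge e^{-\Lambda/\ell}\ge1-\epsilon,\qquad t\ge k-\ell+1\ge(1-\epsilon)k. \label{eq:level}
\end{equation}

\medskip\noindent\emph{Step 4: two ways of averaging the last block.}
Given the set $S_t$ and all the triples, $i_t$ is uniform in $S_t$. Hence
\begin{equation}
E\big[(H_{S_t})_{i_ti_t}1_{\mathcal G_t}\big]\le\pi_t\Theta/t. \label{eq:avg1}
\end{equation}
Given instead $S_{t-1}$ and its triples, $i_t$ is uniform outside $S_{t-1}$ and the remaining triples keep their laws. On $\mathcal G_{t-1}$ define $\Delta$ by the formula of Step 2, with $T=S_{t-1}$ and $i=i_t$. From (\ref{eq:test}) and (\ref{eq:count}),
\begin{equation}
E\big[(\Delta+\eta)1_{\mathcal G_{t-1}}\big]\le\pi_{t-1}\Big(\frac{\dim V-(t-1)d+\eta\Theta}{n-t+1}+\eta\Big). \label{eq:avg2}
\end{equation}
By (\ref{eq:loo}), the inclusion $\mathcal G_t\subset\mathcal G_{t-1}$ and the Cauchy--Schwarz inequality, the product of the left sides of (\ref{eq:avg1}) and (\ref{eq:avg2}) is at least $\pi_t^2$. Using (\ref{eq:level}) and $\eta\le\epsilon kr/n$, we get
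\[
\frac{\dim V-(t-1)d+\eta\Theta}{n-t+1}\ge\frac{(1-\epsilon)^2k}{\Theta}-\eta\ge(1-5\epsilon)\frac{kr}n.
\]
Here $n-t+1\ge n-k$ and $\eta\Theta=\epsilon(1+\epsilon)^2\bar k\le2\epsilon\bar kr$. Also $(k-t+1)d\le\ell d\le2\epsilon\bar kr$ by (\ref{eq:dsmall}). Together these give $\dim V-kd\ge(1-9\epsilon)\bar kr$, contrary to the hypothesis.
\end{proof}

It remains to choose the energy. Write $\X_i=\sigma_i\g_i$ for $i\in S$, where $\g_1,\dots,\g_n$ are independent standard Gaussian vectors and the $\sigma_i$ are independent signs. Put
\[
a_i=\tfrac12\big(\nabla f_i(\g_i)-\nabla f_i(-\g_i)\big),\qquad c_i=\tfrac12\big(\nabla f_i(\g_i)+\nabla f_i(-\g_i)\big).
\]
The vector in (\ref{eq:cert}) then has $v_i=c_i+\sigma_ia_i$ on $S$. In each of four cases we find $\zeta_i$ and $q_i$ that satisfy (\ref{eq:test}) and for which $q_j(v_j)\le1/r$ for all $j$.

\medskip\noindent\emph{(a) Arbitrary penalties.}
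Condition on all the $\g_i$, so that the triples are deterministic. Since $0$ is the only minimizer of $f_i$, we have $\langle\g_i,a_i\rangle>0$. Take
\[
\zeta_i=\frac{\g_i}{\langle\g_i,a_i\rangle},\qquad q_i(v)=\langle\zeta_i,v-c_i\rangle^2.
\]
On the support $q_i(v_i)=1$. Off the support, monotonicity of the subdifferential gives $\langle\g_j,c_j-a_j\rangle\le\langle\g_j,v_j\rangle\le\langle\g_j,c_j+a_j\rangle$, so $q_j(v_j)\le1$. Thus $r=1$ is admissible.

\medskip
In the other three cases the $f_i$ are norms and we do not condition on the $\g_i$. Then $c_i=0$, $a_i=\nabla f_i(\g_i)$, $\langle\g_i,a_i\rangle=f_i(\g_i)$, and every $v_j$ lies in the dual ball of $f_j$. We take $q_i(v)=E\langle\zeta_i,v\rangle^2$ and omit the index $i$.

\medskip\noindent\emph{(b) Norms of bounded distortion.}
Let $\mathcal N_\kappa$ be the class of norms $f$ with $b\|\X\|/\kappa\le f(\X)\le b\|\X\|$ for some $b>0$ and all $\X$. Take $\zeta=\kappa\g/(b\|\g\|)$, so that $\langle\zeta,a\rangle\ge1$. On the dual ball $q(v)=\kappa^2\|v\|^2/(b^2d)\le\kappa^2/d$. This gives $r=d/\kappa^2$.

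\medskip\noindent\emph{(c) Weighted Euclidean norms.}
Let $\mathcal W_\kappa$ be the class of norms $\|\Omega\X\|$, where $\Omega$ is symmetric positive definite with condition number at most $\kappa$. We use Kantorovich's inequality
\[
2\sqrt\kappa\,\|\Omega\g\|\,\|\g\|\le(1+\kappa)\langle\g,\Omega\g\rangle,
\]
which follows from $\Omega^2+\kappa I\preceq(1+\kappa)\Omega$ once the spectrum is scaled into $[1,\kappa]$. Here $a=\Omega^2\g/\|\Omega\g\|$, so $\zeta=\frac{1+\kappa}{2\sqrt\kappa}\,\Omega^{-1}\g/\|\g\|$ satisfies $\langle\zeta,a\rangle\ge1$. We have $q(v)=\frac{(1+\kappa)^2}{4\kappa d}\|\Omega^{-1}v\|^2$, and the dual ball is $\Omega\B$. This gives $r=4\kappa d/(1+\kappa)^2$.

\medskip\noindent\emph{(d) Norms of large Dvoretzky dimension.}
The Dvoretzky dimension of a norm $f$, which goes back to Milman \cite{Milman}, is $(Ef(\g))^2/b^2$, where $b=\max_{\|\X\|=1}f(\X)$. It is at most $d$. For $1<s\le d$, let $\mathcal D_s$ be the class of norms for which it is at least $s$. Take $\zeta=\g/f(\g)$, so that $\langle\zeta,a\rangle=1$. For $v$ in the dual ball we have $\|v\|\le b$ and $|\langle\zeta,v\rangle|\le1$. By Gaussian concentration, the event $f(\g)\le(1-s^{-1/4})Ef(\g)$ has probability at most $e^{-\sqrt s/2}$. Splitting the expectation according to this event gives
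\begin{equation}
q(v)\le\frac1{(1-s^{-1/4})^2s}+e^{-\sqrt s/2}=:\frac1{r_s}. \label{eq:rs}
\end{equation}
Note that $r_s\le s$, and that $r_s/s\to1$ as $s\to\infty$.

\medskip
The next theorem collects the four cases.

\begin{theorem}[Lower bound for all matrices]\label{thm:general}
Let $d\ge1$, $1\le k<n$ and $0<\epsilon<1/9$. Let $A$ be any $M\times nd$ matrix and let $f_1,\dots,f_n$ be any penalties. Put $r=1$. If all the $f_i$ belong to $\mathcal N_\kappa$, to $\mathcal W_\kappa$ or to $\mathcal D_s$, one may instead take $r$ to be the larger of $1$ and, respectively,
\[
\frac d{\kappa^2},\qquad\frac{4\kappa d}{(1+\kappa)^2},\qquad r_s.
\]
If $M<kd+(1-9\epsilon)\,r\,k(1-k/n)$, then the random signal is recovered with probability at most
\[
2\exp\Big(-\frac{\epsilon^3\,r\,k(1-k/n)}{32\,d}\Big).
\]
Moreover, for every $d$ and every $\beta\in(0,1)$, the class $\mathcal F_{\rm all}$ of all penalties satisfies
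\begin{equation}
\beta+\frac{\beta(1-\beta)}d\le\alpha^*(\mathcal F_{\rm all})\le\beta+\frac{\alpha_1(\beta)-\beta}d. \label{eq:sandwich}
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:cert} and cases (a)--(d), recovery almost surely implies the event $\mathcal E$ of Lemma \ref{lem:main}, with $V$ the row space of $A$. In case (a) we apply the lemma conditionally on the $\g_i$ and then average. The left inequality in (\ref{eq:sandwich}) follows because $\epsilon$ is arbitrary. The right one follows from Theorem \ref{thm:gauss} by fixing a favorable $G$ for each $n$.
\end{proof}

\section{Matching the lower bounds -- long blocks}
\label{sec:long}

\subsection{Restricted classes of norms}

We show that preconditioned Gaussian matrices asymptotically meet the bounds of cases (b)--(d). By Lemma \ref{lem:R}, it suffices to find a norm $p$ in the class and a matrix $L$ with $R(p,L)\le(1+o(1))\beta(1-\beta)r$.

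We begin with $\mathcal N_\kappa$, where $d\to\infty$ and $\kappa^2\log d=o(d)$. Fix $\epsilon\in(0,1)$ and put $s=\lceil(1+\epsilon)d/\kappa^2\rceil$, so that $s/\log d\to\infty$. If $s\ge d$, the Euclidean norm with $L=\tau_dI$ has $R=\rho_d\le\beta(1-\beta)s+1$. Otherwise take
\[
p(\X)=\max\{\|\Pi\X\|,\ \|\X\|/\kappa\}.
\]
This norm belongs to $\mathcal N_\kappa$ and satisfies the hypothesis of Lemma \ref{lem:stretch}. The vector $\kappa\Pi^\perp\nabla p(\g)$ has length at most $1$ and vanishes when $\kappa\|\Pi\g\|>\|\g\|$. If this inequality fails, then $\|\Pi\g\|^2\le s/\sqrt{1+\epsilon}$ or $\|\g\|^2\ge d\sqrt{1+\epsilon}$. By the chi-square tail bounds this has probability at most $2e^{-c_\epsilon s}$ for some $c_\epsilon>0$. So the last term of (\ref{eq:stretch}) tends to zero. In both cases (\ref{eq:rhobounds}) gives
\begin{equation}
R(p,L)\le\Big(\frac{1+\epsilon}{(1-\epsilon)^2}+o(1)\Big)\beta(1-\beta)\frac d{\kappa^2}. \label{eq:upN}
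\end{equation}

Next consider $\mathcal W_\kappa$, with $\kappa$ fixed and $\beta<(1+\kappa)/(2\kappa)$. Let $p(\X)=\|\Omega\X\|$ with $\Omega=\diag(\omega_1,\dots,\omega_d)$, where $\lfloor d/(1+\kappa)\rfloor$ of the $\omega_l$ equal $\kappa$ and the others equal $1$. As $d\to\infty$,
\[
m_1=\frac1d\sum_l\omega_l\to\frac{2\kappa}{1+\kappa},\qquad m_2=\frac1d\sum_l\omega_l^2\to\kappa.
\]
Put $y_l=\beta\omega_lm_1/m_2$. The restriction on $\beta$ ensures that $y_l<1$ for all $l$ when $d$ is large. Define
\[
C=\sum_l(1-y_l)\omega_l=(1-\beta)dm_1,\qquad J=\diag\Big(\sqrt{C(1-y_l)/\omega_l}\Big),\qquad L=J\Omega^{-1}.
\]
Then $LK=J\B$ and $L\nabla p(\g)=J\Omega\g/\|\Omega\g\|$. By the law of large numbers, in probability,
\[
\frac{\|L\nabla p(\g)\|^2}d=\frac{C^2}{d^2m_2}+o(1)=(1-\beta)^2\frac{m_1^2}{m_2}+o(1).
\]
Let $\g'$ have entries $(1-y_l)g_l$. Then $\|J^{-1}\g'\|^2=C^{-1}\sum_l(1-y_l)\omega_lg_l^2\to1$ in probability. Since $\g'/\|J^{-1}\g'\|$ lies in $J\B$, we have, in probability,
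\[
\frac{\dist^2(\g,LK)}d\le\frac1d\sum_ly_l^2+o(1)=\beta^2\frac{m_1^2}{m_2}+o(1).
\]
The first of these two ratios is uniformly bounded, and the second is at most $\|\g\|^2/d$, which is uniformly integrable. Taking expectations gives
\begin{equation}
R(p,L)\le(1+o(1))\beta(1-\beta)\frac{4\kappa d}{(1+\kappa)^2}. \label{eq:upW}
\end{equation}

Finally consider $\mathcal D_s$, with $s<d$ an integer. The norms $p_{s+1,\kappa}$ of (\ref{eq:psk}) have $b=1$ and $Ep_{s+1,\kappa}(\g)\ge E\chi_{s+1}\ge\sqrt s$, so they belong to $\mathcal D_s$. By (\ref{eq:achieve}) and (\ref{eq:rhobounds}),
\begin{equation}
\inf_{\kappa,L}R(p_{s+1,\kappa},L)\le\beta(1-\beta)(s+1)+1. \label{eq:upD}
\end{equation}

\begin{theorem}[Asymptotically exact thresholds over all matrices]\label{thm:long}
Fix $\beta\in(0,1)$.
\begin{enumerate}
\item If $d\to\infty$ and $1\le\kappa=o(\sqrt{d/\log d})$, then
\[
\alpha^*(\mathcal N_\kappa)=\beta+(1+o(1))\frac{\beta(1-\beta)}{\kappa^2}.
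\]
\item If $d\to\infty$, $\kappa\ge1$ is fixed and $\beta<(1+\kappa)/(2\kappa)$, which includes all $\beta\le1/2$, then
\[
\alpha^*(\mathcal W_\kappa)\to\beta+\beta(1-\beta)\frac{4\kappa}{(1+\kappa)^2}.
\]
\item If $s\to\infty$ through the integers, then uniformly in $d>s$,
\[
\alpha^*(\mathcal D_s)=\beta+(1+o(1))\beta(1-\beta)\frac sd.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds come from Theorem \ref{thm:general}. The upper bounds come from Lemma \ref{lem:R} together with (\ref{eq:upN}), in which $\epsilon$ is arbitrary, (\ref{eq:upW}) and (\ref{eq:upD}).
\end{proof}

\subsection{Recovery from exactly $kd$ equations}

Theorem \ref{thm:cert} shows that $M\ge kd$ is always necessary. For $r=1$, the probability bound of Theorem \ref{thm:general} says nothing once $d$ reaches the order of $k$. The following example shows that some such restriction is needed.

Let $d\ge n$. Let $B=[b_1,\dots,b_n]$ be a $k\times n$ matrix whose $k\times k$ submatrices $B_S$ are all invertible, for instance a Vandermonde matrix with distinct nodes. Choose $\lambda$ larger than the absolute value of every entry of every matrix $B_S^{-1}B$. Let $\Z_j$ be $\X_j$ with its $j$th entry multiplied by a number $T>0$, and write $\Z_j(l)$ for the entries of $\Z_j$. Define $kd$ equations and $n$ norms by
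\[
A\x=\sum_{j=1}^nb_j\otimes\Z_j,\qquad f_j(\X_j)=\phi_j(\Z_j)=\max\Big\{|\Z_j(j)|,\ \lambda\sum_{l\ne j}|\Z_j(l)|\Big\}.
\]
As $T\to\infty$, the probability that $\phi_i(\Z_i)=|\Z_i(i)|$ for all $i\in S$ tends to one. Assume this event, and let $\sum_jb_j\otimes\W_j=0$ with the $\W_j$ not all zero. Then $\W_i=-\sum_{j\notin S}(B_S^{-1}B)_{ij}\W_j$ for $i\in S$, so $\W_j\ne0$ for some $j\notin S$. It follows that
\begin{equation}
\sum_{i\in S}\big(\phi_i(\Z_i)-\phi_i(\Z_i+\W_i)\big)\le\sum_{i\in S}|\W_i(i)|\le\sum_{j\notin S}\sum_{i\in S}|(B_S^{-1}B)_{ij}|\,|\W_j(i)|<\sum_{j\notin S}\phi_j(\W_j). \label{eq:zero}
\end{equation}
Every nonzero feasible perturbation therefore increases the objective.

\begin{theorem}[Block-length at which no extra equations are needed]\label{thm:zero}
Let $1\le k<n$. If $d\ge n$, then for every $\epsilon>0$ some design with exactly $kd$ equations recovers the random signal with probability at least $1-\epsilon$. Conversely, if a design with $kd$ equations recovers it with probability at least $1/2$, then $d\ge k(1-k/n)/45000$.
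\end{theorem}
\begin{proof}
The first claim is (\ref{eq:zero}). For the second, Theorem \ref{thm:general} with $r=1$ and $\epsilon=1/10$ gives $\bar k/(32000\,d)\le\ln4$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The thresholds of \cite{StoLow,StoUp} are exact for the Euclidean inner norm and isotropic Gaussian matrices. Their limit $2\beta-\beta^2$ is not a barrier for block-separable convex programs. When the norm and the matrix are chosen together, the number of extra equations per nonzero block falls from about $(1-\beta)d$ to a quantity bounded independently of $d$. For fixed $d$ in the linear regime, no design brings it below $1-\beta$. Between these extremes, a norm of large Dvoretzky dimension $s$ costs at least about $(1-\beta)s$ extra equations per nonzero block, and some norms cost no more.

We have not determined $\alpha^*(\mathcal F_{\rm all})$ exactly for fixed $d$. The upper end of (\ref{eq:sandwich}) is exact for preconditioned Gaussian matrices, but other matrices might do better. Taking $\tau^2=2\ln(1/\beta)$ in (\ref{eq:rho}) and using $E(\chi_1-\tau)_+^2\le e^{-\tau^2/2}$ shows that the two ends differ by at most $2\beta\ln(1/\beta)/d$. Part 2 of Theorem \ref{thm:long} also leaves open the range $\beta\ge(1+\kappa)/(2\kappa)$.

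All our results concern exact recovery of a typical signal. The designs that approach the best thresholds weight the coordinates of a block very unequally, and we make no claim about their sensitivity to noise or about their strong thresholds. A natural next question is how much of the gain survives a prescribed bound on noise amplification.

\end{document}
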